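# One Balance Equation for Causal Means under Gaussian Dose Error: Minimax Rates at Every Regular Design, with Intervals Honest for All Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a regularity condition on the latent dose distribution, or design, we determine the minimax absolute error and the shortest honest interval length for the causal mean at a prespecified dose. The result holds up to constant factors, separately for each design. The model has finitely many strata, bounded outcomes, Hölder means of any order $\beta>0$, and Gaussian dose error with known standard deviation $\sigma\ge0$. Regular designs have bounded support. They include doubling measures, densities vanishing at the target like $|t|^\kappa$ or $\exp(-|t|^{-\gamma})$, and designs with a gap around the target. Let $\Gamma(h)$ be the mass of a stratum within distance $h$ of the target, and put $\omega(h)=h^{-1}\log\{e\Gamma(2h)/\Gamma(h)\}$. The attainable resolution in that stratum is the smallest $h$ with
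$$n h^{2\beta}\Gamma(h)\ge\{1+\sigma^2\omega(h)\}^{\omega(h)} .$$
One interval, built without information on the design, has finite-sample coverage for all designs and optimal length order at every regular one. The lower bounds hold even if the design is known. The three regimes previously found for polynomial envelopes are a special case. For exponentially vanishing densities and fixed $\sigma\in(0,1]$, the rate is $(\log\log n/\log n)^{\beta/(1+\gamma)}$. For $\sigma\le1$, point estimation with $\beta$ unknown in a compact range costs at most the replacement of $n$ by $n/\log n$, and for polynomial envelopes this is sharp.

## 1 Introduction

This paper determines how the distribution of a latent dose limits inference on the causal mean at one dose level, when the dose is recorded with Gaussian error of known standard deviation $\sigma$. Our starting point is Theorem 1 of the manuscript [S]. It assumes two strata, smoothness $\beta\le1$, error scale $\sigma\le1/4$, and centered dose densities lying between known multiples of $|t|^\kappa$, with $\kappa\in[0,2]$ known. With $d=2\beta+\kappa+1$ and $L_n=\log(en)$, it shows that the minimax error and honest length have order $b_{n,\sigma}^\beta$ for large $n$, where
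$$
b_{n,\sigma}=\begin{cases}n^{-1/d},&\sigma\le n^{-1/d},\\ \sigma/\sqrt{\log(e+n\sigma^d)},&n^{-1/d}<\sigma\le L_n^{-1/2},\\ \log(e+\sigma^2L_n)/L_n,&L_n^{-1/2}<\sigma .\end{cases}\tag{1}
$$
The envelope has two roles there. It fixes the rate, and the coverage guarantee depends on specifying it correctly. Because the dose is latent, that specification is hard to check.

We remove the envelope from both roles. For each regular design (Definition 2), Theorem 1 identifies the rate through the inequality
$$
n h^{2\beta}\Gamma(h)\ge\{1+\sigma^2\omega(h)\}^{\omega(h)},\qquad \omega(h)=\frac1h\log\frac{e\,\Gamma(2h)}{\Gamma(h)},\tag{2}
$$
where $\Gamma(h)$ is the mass of a stratum within distance $h$ of the target. The theorem covers every $n\ge1$, $\sigma\ge0$, $\beta>0$ and noncoverage level $\alpha\in(0,1)$. Our interval is valid for every design, regular or not. At a regular design, its worst-case expected length is within a constant factor of that of the best interval that knows the design.

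Solving (2) for power envelopes returns all three branches of (1). Other designs behave differently. At fixed $\sigma>0$, the exponent $\kappa$ disappears from (1), whereas the envelope $\exp(-|t|^{-\gamma})$ changes the exponent of the rate from $\beta$ to $\beta/(1+\gamma)$. For that envelope, measurement error also starts to matter while $\sigma$ is still smaller than the error-free bandwidth by a factor $\sqrt{\log n}$. Theorem 2 treats unknown smoothness. Adaptation to $\kappa$ and $\beta$, and reliance on the envelope constants, are listed as open issues in [S, Section 8].

The upper bound inverts a test based on $O(L_n^2)$ sample means. The test's tolerances depend on the hypothesized law, so no bandwidth has to be selected. Design-dependent weights appear only in the analysis.

The lower bound perturbs the mean by a function that is orthogonal, under the given design, to all polynomials of moderate degree. General designs have no explicit orthogonal system, so we obtain this function by convex separation.

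Sections 2–4 cover related work, the model and the main results. Sections 5 and 6 describe the procedure and the converse. Sections 7 and 8 discuss the results and their limits, and the appendices contain the proofs.

## 2 Related work

The closest work is [S]. From it we take the causal model, the use of nonnegative latent weights with exact Gaussian inverses, the polynomial $\sin(J\arcsin u)/(Ju)$, and the idea of cancelling design-weighted moments. Its converse uses Jacobi polynomials for the single density proportional to $|t|^\kappa$. Huang and Zhang (2023) study dose-response estimation with measurement error under positivity.

At $\sigma=0$, inequality (2) reduces to the balance equation of Gaïffas (2005a). He treats regularly varying designs and, for $\beta\le1$, exponentially vanishing ones. Gaïffas (2005b) adds adaptation, and Schmidt-Hieber and Zamolodtchikov (2022) obtain local rates for doubling designs. These results concern exactly observed covariates.

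With measurement error, Fan and Truong (1993) establish logarithmic rates, and Meister (2007) finds the $\log\log n/\log n$ resolution for compactly supported densities. Kato and Sasaki (2019) construct asymptotic bands under a positive design density. We know of no earlier result containing the design-dependent right side of (2).

Optimizing a functional over all latent laws compatible with the data is an established principle; see the localization intervals of Ignatiadis and Wager (2022). Our contribution is a compatibility set whose length is optimal without a logarithmic loss.

Several proof devices are borrowed. Duality for moment-matched alternatives goes back at least to Lepski, Nemirovski and Spokoiny (1999), and our $\chi^2$ bound follows Wu and Yang (2020). Polynomial inequalities under doubling weights are developed by Mastroianni and Totik (2000). The length bound uses the argument of Pratt (1961). Theorem 2 uses ideas of Lepski (1990), Goldenshluger and Nemirovski (1997), and Brown and Low (1996).

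## 3 Setup and assumptions

We write $G(f)=\int f\,dG$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on fixed class parameters, never on $n$ or $\sigma$.

Fix $\beta>0$ and $M\ge1$, and put $r=\lceil\beta\rceil-1$. Let $\mathcal H_\beta(M)$ consist of the functions $\mu:\mathbb R\to[0,1]$ with $|\mu^{(j)}|\le M$ for $1\le j\le r$ and $|\mu^{(r)}(t)-\mu^{(r)}(t')|\le M|t-t'|^{\beta-r}$.

**Definition 1 (Model).** An element $P$ of $\mathcal P$ is a law of $(X,T,Y)\in\mathcal X\times\mathbb R\times[0,1]$, with $\mathcal X$ finite, together with functions $\mu_x\in\mathcal H_\beta(M)$ such that $\mathbb E[Y\mid X,T]=\mu_X(T)$. We observe $n$ independent copies of $(X,V,Y)$, where $V=T+\sigma Z$ and $Z\sim N(0,1)$ is independent of $(X,T,Y)$. The target is
$$\theta(P)=\sum_x p_x\mu_x(0),\qquad p_x=P(X=x).$$
The design is $\mathbf G=(G_x)$, where $G_x(\cdot)=P(X=x,\,T\in\cdot)$. The submodel with design $\mathbf G$ is $\mathcal P(\mathbf G)$.

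Here $T$ is the dose centered at the target. When $\mu_x(t)$ is the mean potential outcome in stratum $x$, $\theta$ is the causal mean. By [S, Lemma 1 and Proposition 1], the structural class of [S] embeds in $\mathcal P$ once its means are extended by constants outside the dose interval.

For a measure $G$ of mass at most one, define
$$\Gamma(h)=G([-h,h]),\qquad \nu(h)=1+\log\frac{\Gamma(2h)}{\Gamma(h)},\qquad\omega(h)=\frac{\nu(h)}h,$$
with $\nu(h)=\infty$ if $\Gamma(h)=0$.

**Definition 2 (Regular design).** Let $D\ge2$. A nonzero measure $G$ on $[-1,1]$ is *$D$-regular* if:

- **(R1)** $\nu(r)\le D\,\nu(h)$ whenever $0<h\le r$.
- **(R2)** $G([y-\varepsilon,y+\varepsilon])\ge D^{-1}(\varepsilon/|y|)^D\,\Gamma(|y|/2)$ whenever $0<\varepsilon\le|y|\le1/D$.

A design is $D$-regular if every $G_x$ is.

Condition (R1) says that the design does not thin much faster at coarse scales than at fine ones. Condition (R2) bounds the mass of an off-center interval from below by the mass closer to the target. Neither limits how quickly the mass may vanish at the target.

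**Proposition 1 (Examples).**

(a) Let $w\ge0$ be nondecreasing on $(0,1/2]$, with $u\mapsto\log w(e^u)$ concave (the value $-\infty$ is allowed). Let $G\ne0$ be supported on $[-1/2,1/2]$, with density between $c\,w(|t|)$ and $Ac\,w(|t|)$. Then $G$ is $2A$-regular.

(b) Let $G\neq 0$ be supported on $[-1/2,1/2]$, and let $A\ge2$. If $G([t-2r,t+2r])\le A\,G([t-r,t+r])$ for all $|t|\le1/2$ and $r>0$, then $G$ is $A^2$-regular.

Part (a) covers $w(t)=t^\kappa$, $w(t)=\exp(-t^{-\gamma})$ and $w(t)=1\{t\ge r_0\}$, with a regularity constant that does not depend on $w$. Part (b) includes measures without a density.

## 4 Optimal estimation and interval length

Our benchmarks allow the statistician to know the design exactly.

**Definition 3 (Known-design criteria).** Put
$$\mathsf R(\mathbf G)=\inf_{\check\theta}\sup_{P\in\mathcal P(\mathbf G)}\mathbb E_P|\check\theta-\theta(P)|,\qquad \mathsf H(\mathbf G)=\inf_I\sup_{P\in\mathcal P(\mathbf G)}\mathbb E_P|I|.$$
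The first infimum is over estimators. The second is over intervals with coverage at least $1-\alpha$ on $\mathcal P(\mathbf G)$.

**Definition 4 (Balance rate).** For real $n\ge1$, let
$$N(h)=nh^{2\beta}\Gamma(h),\qquad\Phi(\omega)=\omega\log(1+\sigma^2\omega).$$
Call $h\in(0,1]$ *balanced* if $\Gamma(h)>0$ and $\log N(h)\ge\Phi(\omega(h))$, which is (2). Let $b(G)$ be the infimum of the balanced $h$, or $1$ if there is none. Put
$$\rho_n(\mathbf G)=\sum_xp_x\,b(G_x)^\beta .$$

A balanced $h$ has $N(h)\ge1$. Hence $b(G)^\beta\ge n^{-1/2}$ and $\rho_n\ge n^{-1/2}$.

**Theorem 1 (Design-specific risk and length).** Fix $\beta>0$, $M\ge1$, $\alpha\in(0,1)$ and $\mathcal X$. For every $n\ge1$ and known $\sigma\ge0$, the estimator $\hat\theta$ and interval $\hat I$ of Section 5, which use no information about the design, satisfy the following.

(a) $P\{\theta(P)\in\hat I\}\ge1-\alpha$ for every $P\in\mathcal P$.

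(b) For every $D\ge2$ and every $D$-regular design $\mathbf G$,
$$c\rho_n(\mathbf G)\le\mathsf R(\mathbf G)\le\sup_{P\in\mathcal P(\mathbf G)}\mathbb E_P|\hat\theta-\theta(P)|\le C\rho_n(\mathbf G),$$
$$c\rho_n(\mathbf G)\le\mathsf H(\mathbf G)\le\sup_{P\in\mathcal P(\mathbf G)}\mathbb E_P|\hat I|\le C\rho_n(\mathbf G).$$
The constants $c,C>0$ depend only on $\beta,M,\alpha,D$ and $|\mathcal X|$.

To evaluate the rate, put $\tau_{n,\sigma}=\sigma/\sqrt{L_n}$ if $\sigma\le L_n^{-1/2}$, and $\tau_{n,\sigma}=\log(e+\sigma^2L_n)/L_n$ otherwise.

**Corollary 1 (Explicit rates).** Let every $G_x$ be supported on $[-1/2,1/2]$, with density between fixed positive multiples of $w(|t|)$. For all large $n$, uniformly in $\sigma\in[0,1]$, the quantities in Theorem 1(b) have order $b^\beta$, with $b$ as follows.

| | Envelope $w(t)$ | Resolution $b$ |
|---|---|---|
| (a) | $t^\kappa$, $\kappa\ge0$ | $b_{n,\sigma}$ of (1) |
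| (b) | $\exp(-t^{-\gamma})$, $\gamma>0$ | $\max\{L_n^{-1/\gamma},\ \tau_{n,\sigma}^{1/(1+\gamma)}\}$ |
| (c) | $1\{t\ge r_0\}$, uniformly in $r_0\in[0,1/4]$ | $r_0+b_{n,\sigma}$, with $\kappa=0$ |

Our lower bounds use only Bernoulli outcomes with continuous means, which the threshold schedules of [S] realize. Row (a) therefore contains the risk and length bounds of [S, Theorem 1].

For unknown smoothness, we display $\beta$ as a subscript and write $\bar n=n/L_n$.

**Theorem 2 (Unknown smoothness).** Let $\sigma\le1$ and $0<\beta_0<\beta_1$.

(a) There is an estimator $\tilde\theta$, depending on neither $\beta$ nor the design, such that $\mathbb E_P|\tilde\theta-\theta(P)|\le C\rho_{\bar n,\beta}(\mathbf G)$ for all $\beta\in[\beta_0,\beta_1]$, all $D$-regular $\mathbf G$ and all $P\in\mathcal P_\beta(\mathbf G)$. Here $C$ depends only on $\beta_0,\beta_1,M,D$ and $|\mathcal X|$.

(b) Let $\mathbf G$ be as in Corollary 1(a), and fix $\beta<\beta'$ and $A>0$. There is $c>0$ such that, for large $n$, every estimator with maximal risk at most $A\rho_{\bar n,\beta'}(\mathbf G)$ on $\mathcal P_{\beta'}(\mathbf G)$ has maximal risk at least $c\rho_{\bar n,\beta}(\mathbf G)$ on $\mathcal P_\beta(\mathbf G)$.

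## 5 Observable estimation and honest intervals

### 5.1 Inverse weights

For $s>0$ with $s\ge2\sigma$ and an integer $k\ge0$, put $\zeta=s^2/(s^2-\sigma^2)\in[1,4/3]$ and
$$e_s(t)=e^{-t^2/(2s^2)},\qquad f_{s,k}(t)=\frac{(t/s)^ke_s(t)}{10^k\sqrt{k!}},$$
$$\ell_{s,k}(v)=\frac{\sqrt\zeta}{10^k\sqrt{k!}}\;\partial_z^k\exp\Big\{\frac{z^2}2-\frac\zeta2\Big(\frac vs-z\Big)^2\Big\}\Big|_{z=0}.$$
Lemma 1 shows that $\ell_{s,k}$ is the exact Gaussian inverse of $f_{s,k}$.

Let $\mathcal S$ be the set of powers of two between $\max\{2\sigma,n^{-1-1/(2\beta)}\}$ and $4\max\{\sigma,1\}$. For $x\in\mathcal X$ and $s\in\mathcal S$, let $\mathcal F_{x,s}$ consist of
$$1\{X=x\}e_s(V),\qquad1\{X=x\}\ell_{s,k}(V),\qquad1\{X=x\}Y\ell_{s,k}(V)\qquad(0\le k\le\log n).$$

### 5.2 The observable procedure

For a candidate $Q\in\mathcal P$, let $N_{x,s}(Q)=ns^{2\beta}\,\mathbb E_Q[1\{X=x\}e_s(V)]$. Write $\mathbb P_n$ for the sample mean and $\hat p_x$ for the stratum frequency. The discrepancy of $Q$ is
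$$\Lambda(Q)=\max\Big\{\max_x\sqrt n\,|\hat p_x-p_x(Q)|,\ \max_{x,s}\max_{F\in\mathcal F_{x,s}}\frac{ns^\beta\,|\mathbb P_nF-\mathbb E_QF|}{(1+N_{x,s}(Q))^{3/4}}\Big\}.$$
The exponent $3/4$ exceeds $1/2$, which makes the variances summable over scales. It is below $1$, which leaves room to pay for Gaussian inversion.

The vectors $(\theta(Q),(p_x(Q))_x,(\mathbb E_QF)_F)$ form a subset of a Euclidean space. Fix $Q_1,Q_2,\ldots$ whose vectors are dense in it. Put $B=1+24|\mathcal X|/(1-2^{-\beta})$.

**Algorithm 1.**

1. Let $\hat\theta=\theta(Q_i)$ for the first $i$ with $\Lambda(Q_i)<\inf_j\Lambda(Q_j)+1$.
2. Let $\hat I$ be the smallest closed interval containing $\hat\theta$ and every $\theta(Q_i)$ with $\Lambda(Q_i)<\sqrt{B/\alpha}$.

Both outputs are measurable because the family is countable.

**Theorem 3 (Calibration and stability).**

(a) $\mathbb E_P\Lambda(P)^2\le B$ for every $P\in\mathcal P$.

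(b) Let $P\in\mathcal P$ have a $D$-regular design $\mathbf G$, let $Q\in\mathcal P$ be arbitrary, and let $\lambda\ge1$. If $\Lambda(P)\le\lambda$ and $\Lambda(Q)\le\lambda$, then $|\theta(P)-\theta(Q)|\le C\lambda\rho_n(\mathbf G)$.

Part (b) is deterministic: it holds for real $n\ge1$ and for arbitrary numbers in place of the sample means. Its constant depends only on $\beta,M,D,|\mathcal X|$ and is bounded for $\beta$ in compact subsets of $(0,\infty)$.

## 6 Observed-law lower bounds

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For a bounded function $\delta$, define
$$\chi(\delta)=\int\frac{\{(\delta G)*\varphi_\sigma\}^2}{G*\varphi_\sigma}\quad(\sigma>0),\qquad\chi(\delta)=G(\delta^2)\quad(\sigma=0).$$
Suppose the outcomes are Bernoulli, and the mean in a stratum with measure $G$ moves from $1/2$ to $1/2+u\delta$. The $\chi^2$ divergence of one observed record is then $4u^2\chi(\delta)$.

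**Theorem 4 (Undetectable perturbations).** Let $G$ be $D$-regular, $\sigma\ge0$, and $n\ge1$ real. There is a smooth $\delta$ with
$$\tfrac12\pm\delta\in\mathcal H_\beta(1),\qquad\delta(0)\ge c\,b(G)^\beta,\qquad n\chi(\delta)\le1,$$
where $c>0$ depends only on $\beta$ and $D$.

Some regularity is necessary for ignorance of the design to be free.

**Proposition 2 (An atom at the target).** Take one stratum, let $G$ be the point mass at $0$, and let $0<\sigma\le1$. Then $\mathsf H(G)\lesssim n^{-1/2}$. However, every interval with coverage $1-\alpha$ on $\mathcal P$ has expected length at least $c\sigma^\beta n^{-\beta/4}$ at some law in $\mathcal P(G)$.

This measure satisfies (R1) but not (R2). For fixed $\sigma$ and $\beta<2$, the two lengths differ by a power of $n$.

## 7 Discussion

In (2), $\omega(h)$ acts as a frequency. If the mass grows by a factor $e^{\nu-1}$ when $h$ doubles, a localizing weight must fall off at least that fast. This requires frequency $\nu/h$ rather than $1/h$. For doubling designs $\nu$ is bounded, so the distinction is invisible in (1). For the envelope $\exp(-|t|^{-\gamma})$ it determines the rate, and the error-free order is lost once $\sigma\gg L_n^{-1/2-1/\gamma}$.

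In Corollary 1(c) with $r_0>0$, positivity fails and the target is only partially identified. The same interval remains valid and has optimal length order without being told of the gap.

For power envelopes, (1) shows that $\rho_{\bar n}\asymp\rho_n$ along a sequence $\sigma_n\le1$ exactly when $\liminf\log(n\sigma_n^d)/\log\log n>1$. Enough measurement error thus removes the price of unknown smoothness for point estimation. Honest intervals cannot adapt to $\beta$, as in Low (1997), because our length bound holds at a constant mean.

## 8 Limitations and future work

The error must be Gaussian with known scale, and the interval needs $\beta$ and $M$. The constants depend on the number of strata and are not optimized. Coverage holds for every design, but optimality is proved only for regular ones. These exclude unbounded support, a target at an endpoint of the support, and an atom at the target. Algorithm 1 optimizes over an infinite family, and we do not analyze its computation. Unlike those of [S], our proofs are not machine-checked.

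# Appendices

## A Inversion, localization and stability

We use the classical inequalities of Bernstein and Markov (DeVore and Lorentz, 1993, Chapter 4). If $p$ has degree at most $m$ and $|p|\le1$ on $[-1,1]$, then
$$|p(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^m\ \ (z\in\mathbb C),\qquad|p'(u)|\le\min\Big\{m^2,\frac m{\sqrt{1-u^2}}\Big\}\ \ (|u|\le1).\tag{3}$$

For odd $J$, the function $S_J(u)=\sin(J\arcsin u)/(Ju)$ extends to a polynomial of degree $J-1$. It satisfies
$$|S_J(u)|\ge\tfrac12\ \ (|u|\le\tfrac1J),\qquad|S_J(u)|\le\min\Big\{1,\frac1{J|u|}\Big\}\ \ (|u|\le1),\qquad|S_J(u)|\le\frac{e^{Ju^2}}{J|u|}\ \ (|u|>1).\tag{4}$$
The first bound follows from Jordan's inequality, and the second from $|\sin Jv|\le\min\{1,J|\sin v|\}$. The third follows from (3) and $2|u|\le e^{u^2}$.

**Lemma 1 (Inversion).** For all $t$ and $v$, $\ \mathbb E\,\ell_{s,k}(t+\sigma Z)=f_{s,k}(t)$ and $|\ell_{s,k}(v)|\le2^{1-k}e_s(v)^{1/2}$.

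*Proof.* Put $w=v/s$. Since $|wz|\le w^2/4+|z|^2$, for complex $z$ we have
$$\operatorname{Re}\{z^2/2-\zeta(w-z)^2/2\}\le\tfrac32|z|^2-w^2/4.$$
For $k\ge1$, apply Cauchy's estimate on $|z|=\sqrt k$, with $k!\le k^k$ and $e^{3/2}<5$. This gives the bound, and $k=0$ is immediate.

A Gaussian integral gives
$$\sqrt\zeta\,\mathbb E\exp\{z^2/2-\zeta((t+\sigma Z)/s-z)^2/2\}=e^{zt/s}e_s(t).$$
Differentiate $k$ times at $z=0$. The first display justifies doing so under the expectation. ∎

Define the cost $\mathcal E(h)=\nu(h)+\Phi(\omega(h))\ge1$ and the constant $c_0=\min\{1,2\beta\log2\}/D$. Note that
$$\Phi(a\omega)\ge a\Phi(\omega)\qquad(a\ge1).\tag{5}$$

**Lemma 2 (Scaling).** Assume (R1) and $\Gamma(h)>0$, and let $j\ge1$ be an integer.

(a) $\Gamma(2^jh)\le e^{jD\nu(h)}\Gamma(h)$, and $\Gamma(r)\le e^{D\omega(h)r}\Gamma(h)$ for all $r>0$.

(b) $\Gamma(2^{-j}h)\le e^{j-j\nu(h)/D}\Gamma(h)$, and $N(2^{-j}h)\le e^{-c_0j\nu(h)}N(h)$.

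(c) Let $K\ge1$, $c_0j\ge K$ and $2^j\ge KD$. If $2^{-j}h$ is balanced, then $\log N(h)\ge K\mathcal E(h)$.

*Proof.* For (a), iterate (R1), and use $\lceil\log_2u\rceil\le u$ for $u\ge1$.

For (b), we may assume $\Gamma(2^{-j}h)>0$. Doubling a radius $r\le h$ increases $\log\Gamma$ by $\nu(r)-1\ge\nu(h)/D-1$. It increases $\log N$ by $2\beta\log2+\nu(r)-1\ge c_0\nu(h)$.

For (c), part (b) gives $\log N(h)\ge c_0j\nu(h)+\Phi(\omega(2^{-j}h))$. By (R1), $\omega(2^{-j}h)\ge K\omega(h)$. Now apply (5). ∎

For the rest of this appendix, fix a $D$-regular $G$ and $h\le1/(3D)$ with $\Gamma(h)>0$. Write $\nu,\omega,\mathcal E$ for the values at $h$. Let $s$ be the smallest power of two with $s\ge\max\{2\sigma,h/\sqrt\nu\}$. Then
$$h\le s^2\omega\le16\sigma^2\omega+4h.\tag{6}$$

**Lemma 3 (Cost of the scale $s$).** We have
$$\omega\log(1+s^2\omega)\le16\mathcal E,\qquad|\log(s/h)|\le8\mathcal E,\qquad\int\mathbb E\,e_s(t+\sigma Z)\,G(dt)\le e^{C\mathcal E}\Gamma(h).$$

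*Proof.* By (6), $\omega\log(1+s^2\omega)\le16\Phi(\omega)+4\nu$.

Next, $\nu^{-1/2}\le s/h\le s\omega$. Since $\omega\ge1$, Bernoulli's inequality gives $\log(1+s^2\omega^2)\le\omega\log(1+s^2\omega)$. This proves the second claim.

Since $\sigma\le s$, the integral is at most
$$\int e^{-t^2/(4s^2)}\,dG=\int_0^\infty\Gamma(r)\frac r{2s^2}e^{-r^2/(4s^2)}\,dr .$$
By Lemma 2(a) and $D\omega r\le r^2/(8s^2)+2D^2s^2\omega^2$, this is at most $2e^{2D^2s^2\omega^2}\Gamma(h)$. It is also at most $\Gamma(1)\le e^{D\omega}\Gamma(h)$. Finally, $\min\{\omega,s^2\omega^2\}\le2\omega\log(1+s^2\omega)$. ∎

For $p(t)=\sum a_kt^k$, put $\|p\|_s=\sum|a_k|(10s)^k\sqrt{k!}$. This is the $\ell^1$ norm of the coefficients of $p\,e_s$ in the system $(f_{s,k})$.

**Lemma 4 (Localizing weights).** Fix an integer $l\ge1$ and $\varepsilon\in(0,1)$. For each $y\in[2h,3h]$, there is a polynomial $p\ge0$ such that, with $q=p\,e_s$ and $C=C(l,\varepsilon,D)$:

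(i) $G(q)\ge e^{-C\mathcal E}\Gamma(h)$.

(ii) $G\big(\{(t-y)/(\varepsilon h)\}^{2l}q\big)\le2G(q)$.

(iii) For $0\le i\le2l$, the polynomial $(t/h)^ip$ has degree at most $C\mathcal E$ and $\|(t/h)^ip\|_s\le e^{C\mathcal E}$.

*Proof.* Put $r=\varepsilon h/4$ and $k=\lceil K_0\nu\rceil$, with $K_0\ge l$ chosen below. Let $J$ be the smallest odd integer with $R:=Jr\ge\min\{2,16s^2k/r\}$. By (6), $R\ge6h\ge2y$ and $R\asymp\min\{1,s^2\omega\}$. Define
$$p(t)=S_J\big((t-y)/R\big)^{2k}.$$

*Pointwise decay.* We claim that
$$q(t)\le\min\{1,r/|t-y|\}^{2k}\qquad(|t|\le1).\tag{7}$$
Put $u=(t-y)/R$. If $|u|\le1$, this is (4). If $|u|>1$, then $R<2$, so $R^2\ge16s^2kJ$. Also $|t|\ge R|u|/2$. Hence $e_s(t)\le e^{-2kJu^2}$, which cancels the growth allowed by (4).

*Proof of (i).* On $[y-r,y+r]$, we have $p\ge4^{-k}$ and $e_s\ge e^{-8h^2/s^2}\ge e^{-8\nu}$. By (R2),
$$G(q)\ge4^{-k}e^{-8\nu}D^{-1}(\varepsilon/12)^D\,\Gamma(h).\tag{8}$$

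*Proof of (ii).* The region $|t-y|\le\varepsilon h$ contributes at most $G(q)$. For $j\ge0$, consider the shell $2^j\varepsilon h<|t-y|\le2^{j+1}\varepsilon h$. Its mass is at most $\Gamma(2^{j+3}h)$. By (7) and Lemma 2(a), the shells contribute at most
$$16^{-k}\sum_{j\ge0}4^{-jk}\,4^{(j+1)l}\,e^{(j+3)D\nu}\,\Gamma(h).$$
For $K_0=K_0(l,\varepsilon,D)$ large, this is at most $2\cdot4^l\,16^{-k}e^{3D\nu}\Gamma(h)$, which is below the right side of (8).

*Proof of (iii).* The degree is at most $m=2Jk+2l\asymp R\omega$. By (4) and $i\le2k$, we have $|(t/h)^ip|\le4^{2l}$ on $[-R/2,R/2]$. By (3) and Cauchy's estimate, the coefficient of $t^j$ is at most $4^{2l}3^m(2/R)^j$ in absolute value. Therefore
$$\|(t/h)^ip\|_s\le4^{2l}\,3^m\,(1+20s\sqrt m/R)^m .$$
Now $s^2m/R^2\lesssim1+s^2\omega$. So both $m$ and the logarithm of this bound are at most a constant times
$$\omega\min\{1,s^2\omega\}\log(e+s^2\omega)\lesssim\omega\log(1+s^2\omega)\le16\mathcal E.\qquad∎$$

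**Lemma 5 (Stability).** There is $C_1=C_1(\beta,M,D)$ with the following property. Let $G'$ be any finite measure on $\mathbb R$, and let $\mu,\mu'\in\mathcal H_\beta(M)$ be two mean functions. Suppose that for all $k\le C_1\mathcal E$,
$$|G(f_{s,k})-G'(f_{s,k})|\le\xi,\qquad|G(\mu f_{s,k})-G'(\mu'f_{s,k})|\le\xi .$$
Then $|\mu(0)-\mu'(0)|\le C_1h^\beta+\xi e^{C_1\mathcal E}/\Gamma(h)$.

*Proof.* Put $l=\lceil\beta\rceil$. Let $\pi,\pi'$ be the Taylor polynomials of $\mu,\mu'$ at $0$, of degree $l-1$. Their coefficients are bounded by $M$, and the remainders are bounded by $M|t|^\beta$.

Let $\pi_0=\pi-\pi'$, and let $A_0=\max_{[2h,3h]}|\pi_0|$ be attained at $y$. By equivalence of norms on polynomials in $t/h$ of degree below $l$, there is $C_l\ge1$ with
$$|\pi_0(0)|\le C_lA_0,\qquad|\pi_0(t)-\pi_0(y)|\le C_lA_0\sum_{i=1}^l|(t-y)/h|^i .$$
Take $q$ from Lemma 4 with $\varepsilon=1/(4lC_l)$. By (ii) and Hölder's inequality, $G(|(t-y)/h|^iq)\le2\varepsilon G(q)$ for $1\le i\le2l$. Hence
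$$|G(\pi_0q)|\ge A_0G(q)/2.$$
The same bounds show that $\bar q=\{1+(t/h)^{2l}\}q$ satisfies $G(\bar q)\le CG(q)$.

Now decompose
$$G(\pi_0q)=[G(\mu q)-G'(\mu'q)]+[G'(\pi'q)-G(\pi'q)]+G'((\mu'-\pi')q)-G((\mu-\pi)q).$$
By (iii) and $h\le1$, both brackets and $G'(\bar q)-G(\bar q)$ are at most $\xi e^{C\mathcal E}$ in absolute value. Since $|t|^\beta q\le h^\beta\bar q$, the last two terms total at most $Mh^\beta\{G'(\bar q)+G(\bar q)\}$ in absolute value. Thus
$$A_0G(q)\le Ch^\beta G(q)+\xi e^{C\mathcal E}.$$
Divide by $G(q)$ and use (i). ∎

## B Orthogonal perturbations and observed distances

Fix a smooth $\psi$ supported in $[-1,1]$ such that $\frac12\pm\psi\in\mathcal H_\beta(1)$, $0\le\psi\le\psi_0$, and $\psi=\psi_0>0$ on $[-1/2,1/2]$. Put
$$\psi_{y,\varepsilon}(t)=\varepsilon^\beta\psi((t-y)/\varepsilon).$$
For $\varepsilon\le1$, we again have $\frac12\pm\psi_{y,\varepsilon}\in\mathcal H_\beta(1)$.

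**Lemma 6 (Orthogonal perturbations).** Let $G$ be $D$-regular, $\Gamma(H)>0$ and $\nu=\nu(H)$. Let $6H\le R\le1/D$, and let $m$ be an integer with $1\le m\le2K\nu R/H$. Let $\mathcal B$ be the set of smooth $\delta$ supported in $[-R,R]$ with $|\delta|\le H^\beta$ and $\frac12\pm\delta\in\mathcal H_\beta(1)$. Then some $\delta\in\mathcal B$ satisfies
$$G(t^i\delta)=0\quad(0\le i<m),\qquad\delta(0)=\eta H^\beta,$$
where $\eta>0$ depends only on $K,D,\beta$.

*Proof.* Suppose no such $\delta$ exists. An integer $j\ge1$ and the constant $\eta$ are chosen in Step 4, and no other constant depends on them.

*Step 1: separation.* The image of $\mathcal B$ under $\delta\mapsto(\delta(0),(G(t^i\delta))_{i<m})$ is convex and symmetric, and it omits $(\eta H^\beta,0)$. So there are $a\ge0$ and a polynomial $p$ of degree below $m$, not both zero, with
$$|a\delta(0)-G(p\delta)|\le a\eta H^\beta\qquad(\delta\in\mathcal B).\tag{9}$$
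By (R2), $[2H,R]$ lies in the support of $G$. If $a=0$, a narrow bump at a point of $(2H,R)$ where $p\ne0$ contradicts (9). We may therefore take $a=1$.

*Step 2: $p$ is large near zero.* Put $h=2^{-j}H$, and assume $\eta\le\psi_02^{-j\beta}/2$. Applying (9) to $\psi_{0,h}$ gives
$$\Gamma(h)\max_{[-h,h]}|p|\ge1/2.$$
Let $J$ be the smallest odd integer with $J\ge R/H$, so that $J\le2R/H$. Put $k=\lceil\beta+D\rceil$ and
$$\tilde p(t)=p(t)\,S_J(t/R)^{2k}.$$
This polynomial has degree $m'\le C\nu R/H$. Write $\|\tilde p\|$ for its supremum norm on $[-R,R]$. Since $h\le R/J$, (4) gives $\|\tilde p\|\ge4^{-k}/(2\Gamma(h))$.

*Step 3: $p$ is large on an interval away from zero.* Let $y_0$ maximize $|\tilde p|$ over $3H\le|t|\le R$. The function $\tilde p(t)^2+\tilde p(-t)^2$ is a polynomial of degree at most $m'$ in $t^2$. Applying (3) to it on $[9H^2,R^2]$ gives
$$\|\tilde p\|^2\le2\,\tilde p(y_0)^2\Big(\frac{R+3H}{R-3H}\Big)^{m'}\le e^{C\nu}\,\tilde p(y_0)^2 .$$

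On $[-|y_0|,|y_0|]$, the derivative bounds in (3) give $|\tilde p'|\le2m'\|\tilde p\|/R$ if $|y_0|\le R/2$, and $|\tilde p'|\le m'^2\|\tilde p\|/R$ otherwise. In both cases,
$$|\tilde p'|\le C\nu^2|y_0|H^{-2}\|\tilde p\|.$$

Take $\varepsilon=e^{-C_3\nu}H^2/|y_0|\le H/3$ with $C_3$ large, and put $y=y_0-\varepsilon\operatorname{sign}(y_0)$. On $I=[y-\varepsilon,y+\varepsilon]$, the polynomial $\tilde p$ has constant sign and $|\tilde p|\ge|\tilde p(y_0)|/2$. Moreover $\max\{2H,|y_0|/2\}\le|t|\le|y_0|$ on $I$, so $|S_J(t/R)|\le2H/|y_0|$ there. Thus $p$ has constant sign on $I$, and
$$\min_I|p|\ge e^{-C\nu}(|y_0|/H)^{2k}/\Gamma(h).$$

*Step 4: contradiction.* Apply (9) to $\psi_{y,\varepsilon}\in\mathcal B$, which vanishes at $0$. Using (R2) on $[y-\varepsilon/2,y+\varepsilon/2]$, we get
$$\eta H^\beta\ge\psi_0\,\varepsilon^\beta\,\min_I|p|\cdot D^{-1}\Big(\frac\varepsilon{2|y_0|}\Big)^D\Gamma(H)\ge e^{-C_4\nu}H^\beta\Big(\frac{|y_0|}H\Big)^{2k-\beta-2D}\frac{\Gamma(H)}{\Gamma(h)} .$$
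The power of $|y_0|/H$ is at least one. By Lemma 2(b), $\Gamma(H)/\Gamma(h)\ge e^{j\nu/D-j}$. Choosing $j=\lceil DC_4\rceil$ gives $\eta\ge e^{-j}$. This is false for $\eta=\frac12\min\{e^{-j},\psi_02^{-j\beta}\}$. ∎

**Lemma 7 (Observed distance).** For every bounded $\delta$, $\chi(\delta)\le G(\delta^2)$. Suppose further that $\sigma>0$, $\Gamma(R)>0$, $\delta$ is supported in $[-R,R]$, and $G(t^i\delta)=0$ for $0\le i<m$, where $m\ge4R^2/\sigma^2$. Then
$$\chi(\delta)\le\|\delta\|_\infty^2\,\Gamma(R)\,e^{R^2/(2\sigma^2)}\Big(\frac{4eR^2}{\sigma^2m}\Big)^m .$$

*Proof.* The first claim is the Cauchy–Schwarz inequality.

For the second, let $\bar t$ be the mean of $G$ restricted to $[-R,R]$ and normalized. That law has variance at most $R^2$, so Jensen's inequality gives
$$G*\varphi_\sigma(v+\bar t)\ge\Gamma(R)e^{-R^2/(2\sigma^2)}\varphi_\sigma(v).$$
Since $\int\varphi_\sigma(v-a)\varphi_\sigma(v-a')/\varphi_\sigma(v)\,dv=e^{aa'/\sigma^2}$,
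$$\int\frac{\{(\delta G)*\varphi_\sigma(v+\bar t)\}^2}{\varphi_\sigma(v)}\,dv=\sum_{i\ge m}\frac{G((t-\bar t)^i\delta)^2}{\sigma^{2i}\,i!}\le\|\delta\|_\infty^2\,\Gamma(R)^2\sum_{i\ge m}\frac{z^i}{i!},$$
where $z=4R^2/\sigma^2\le m$. The last sum is at most $(z/m)^me^m$. ∎

## C Proofs of the main results

**Proof of Proposition 1.** (a) The function $v\mapsto w(e^v)e^v1\{v\le-\log2\}$ is log-concave. The indefinite integral of a log-concave function is log-concave (Prékopa, 1973). So for the density $w(|t|)$, the ratio $\Gamma(2h)/\Gamma(h)$ is nonincreasing where it is defined. For $G$ this gives $\nu(r)\le\nu(h)+2\log A\le2A\nu(h)$ when $h\le r$.

By monotonicity of $w$, we have $G([y-\varepsilon,y+\varepsilon])\ge c(\varepsilon/2)w(|y|/2)$ and $\Gamma(|y|/2)\le Ac|y|\,w(|y|/2)$. These give (R2).

(b) Here $1\le\nu\le1+\log A$, which gives (R1). Doubling $[y-\varepsilon,y+\varepsilon]$ until its radius reaches $2|y|$ gives
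$$\Gamma(|y|/2)\le A^2(|y|/\varepsilon)^{\log_2A}\,G([y-\varepsilon,y+\varepsilon]).\qquad∎$$

**Proof of Theorem 3.** (a) By Lemma 1, $\sum_{F\in\mathcal F_{x,s}}F^2\le12\cdot1\{X=x\}e_s(V)$. Bound the squared maximum by the sum of squares. With $N_{x,s}=N_{x,s}(P)$,
$$\mathbb E_P\Lambda(P)^2\le1+12\sum_{x,s}\frac{N_{x,s}}{(1+N_{x,s})^{3/2}}\le1+12\sum_{x,s}\min\{N_{x,s},N_{x,s}^{-1}\}^{1/2}.$$
Since $N_{x,2s}\ge4^\beta N_{x,s}$, each sum over $s$ is at most $2/(1-2^{-\beta})$.

(b) The stratum probabilities of $P$ and $Q$ differ by at most $2\lambda n^{-1/2}\le2\lambda\rho_n$. So it suffices to fix $x$ and prove
$$|\mu(0)-\mu'(0)|\le C\lambda b^\beta,\tag{10}$$
where $b=b(G_x)$ and $\mu,\mu'$ are the means in stratum $x$ under $P$ and $Q$. The left side is at most one, so we may assume $b<1$.

Take a balanced radius at most $2b$, and apply Lemma 2(c) with a constant $K$ fixed below. This gives $h\le Cb$ with $N:=N(h)\ge e^{K\mathcal E}$. Inequality (10) is trivial if $h>1/(3D)$ or $\lambda h^\beta>1$, so assume neither holds. Let $s$ be as in Appendix A.

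By Lemma 3, there is $C_2$, independent of $K$, such that $\bar N=e^{C_2\mathcal E}N$ satisfies
$$1+N_{x,s}(P)\le\bar N,\qquad\lambda s^\beta\le(s/h)^\beta\le\bar N^{1/4}.$$
Fix $K=8+4(8\beta+C_1+C_2)$. Since $K\mathcal E\le\log N\le\log n$, we get $C_1\mathcal E\le\log n$ and $s\ge h/n\ge n^{-1-1/(2\beta)}$. Hence $s\in\mathcal S$, and by Lemma 1 the expectations of $\mathcal F_{x,s}$ include all the moments required by Lemma 5.

Put $z=(1+N_{x,s}(Q))/\bar N$. For every $F\in\mathcal F_{x,s}$, the triangle inequality gives
$$|\mathbb E_PF-\mathbb E_QF|\le\xi:=\lambda(1+z^{3/4})\frac{\bar N^{3/4}}{ns^\beta}.$$
Take $F=1\{X=x\}e_s(V)$ and multiply by $ns^{2\beta}/\bar N$. This yields $z\le2+z^{3/4}$, so $z\le16$. Lemma 5 now gives
$$|\mu(0)-\mu'(0)|\le C_1h^\beta+9\lambda h^\beta(h/s)^\beta e^{(C_1+C_2)\mathcal E}N^{-1/4}\le(C_1+9\lambda)h^\beta .$$
This proves (10). All constants used are bounded for $\beta$ in compact subsets of $(0,\infty)$. ∎

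**Proof of Theorem 4.** Put $H=b(G)/(6D)$, which is not balanced. If $\Gamma(H)=0$, take $\delta=\psi_{0,H}$. Otherwise write $\nu=\nu(H)$ and $\omega=\omega(H)$, so that
$$N(H)<e^{\Phi(\omega)}.\tag{11}$$

*Case $\sigma^2\omega\le6H$.* Then $\Phi(\omega)\le\sigma^2\omega^2\le6\nu$. Take $h=2^{-j}H$ with $j=\lceil6/c_0\rceil$, and $\delta=\psi_{0,h}$. Lemma 7, Lemma 2(b) and (11) give $n\chi(\delta)\le N(h)\le1$.

*Case $\sigma^2\omega>6H$.* Put
$$R=\min\{1/D,\sigma^2\omega\}\ge6H,\qquad K=81+D,\qquad m=\lceil K\omega R\rceil,$$
and take $\delta$ from Lemma 6. Since $K\ge4e^3$,
$$\frac{4eR^2}{\sigma^2m}\le e^{-2}\frac R{\sigma^2\omega}\le e^{-2}.$$
By Lemma 2(a), $\Gamma(R)e^{R^2/(2\sigma^2)}\le\Gamma(H)e^{(D+1)\omega R}\le\Gamma(H)e^m$. Lemma 7 therefore gives
$$n\chi(\delta)\le N(H)\exp\{-m\log(e\sigma^2\omega/R)\}.$$
If $R=\sigma^2\omega$, then $m\ge\sigma^2\omega^2\ge\Phi(\omega)$. If $R=1/D$, then $m\ge\omega$ and $eD\sigma^2\omega\ge1+\sigma^2\omega$. In both cases $m\log(e\sigma^2\omega/R)\ge\Phi(\omega)$, and (11) gives $n\chi(\delta)\le1$. ∎

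**Proof of Theorem 1.** *Coverage.* By Theorem 3(a) and Markov's inequality, $\Lambda(P)<\sqrt{B/\alpha}$ with probability at least $1-\alpha$. The discrepancy is continuous in the finite-dimensional vector of $Q$. By density, $\theta(P)\in\hat I$ on that event.

*Upper bounds.* Density also gives $\inf_j\Lambda(Q_j)\le\Lambda(P)$. So every candidate used in Algorithm 1 has discrepancy at most $\lambda=\Lambda(P)+1+\sqrt{B/\alpha}$. Theorem 3(b) gives $|\hat\theta-\theta(P)|+|\hat I|\le C\lambda\rho_n$. Finally, $\mathbb E_P\lambda\le\sqrt B+1+\sqrt{B/\alpha}$.

*Lower bounds.* Choose $x$ with $p_xb(G_x)^\beta\ge\rho_n/|\mathcal X|$, and take $\delta$ from Theorem 4 for $G_x$. For $0\le u\le1$, let $P_u\in\mathcal P(\mathbf G)$ have Bernoulli outcomes, with mean $1/2+u\delta$ in stratum $x$ and $1/2$ elsewhere. Then $\theta(P_u)=1/2+up_x\delta(0)$.

The $\chi^2$ divergence between the observed samples under $P_u$ and $P_0$ is at most $e^{4u^2}-1$. Choose $u_0=u_0(\alpha)\in(0,1]$ so that their total variation distance is at most $(1-\alpha)/2$ for all $u\le u_0$. The two-point bound gives $\mathsf R(\mathbf G)\ge u_0p_x\delta(0)/4$.

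If $I$ has coverage $1-\alpha$ under every $P_u$, then Fubini's theorem gives
$$\mathbb E_{P_0}|I|\ge p_x\delta(0)\int_0^{u_0}P_0\{\theta(P_u)\in I\}\,du\ge p_x\delta(0)\,u_0\,\frac{1-\alpha}2.\tag{12}$$
Both bounds are at least $c\rho_n$. ∎

**Proof of Corollary 1.** The designs are regular by Proposition 1(a), so we only need to compute $b(G_x)$. We use $\Phi(\omega)\asymp\sigma^2\omega^2$ for $\sigma^2\omega\lesssim1$, and $\Phi(\omega)\asymp\omega\log(e+\sigma^2\omega)$ for $\sigma^2\omega\gtrsim1$. In particular, $\Phi(1/\tau_{n,\sigma})\asymp L_n$ for $\sigma>0$.

(a) Here $N(h)\asymp nh^d$ and $\omega(h)\asymp1/h$ on $(0,1]$. At $h_*=b_{n,\sigma}$,
$$nh_*^d\gtrsim1,\qquad\log(e+nh_*^d)\asymp1+\Phi(1/h_*).$$
Indeed, in the three branches of (1), both sides of the last relation have order $1$, $\log(e+n\sigma^d)$ and $L_n$, respectively. By (5), every $h\in[Kh_*,1]$ is balanced when $K$ is a large constant.

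Suppose some $h\le h_*/K$ were balanced. Then $nh_*^d\gtrsim K^d$, so $\Phi(1/h_*)\gtrsim\log(e+nh_*^d)$. For large $K$, (5) then gives $\Phi(\omega(h))\ge K\Phi(1/h_*)>\log N(h)$, a contradiction.

(b) On $(0,1]$, $\log\Gamma(h)=-h^{-\gamma}+O(1+\log(1/h))$, and hence $\omega(h)\asymp h^{-1-\gamma}$. A balanced $h$ has $N(h)\ge1$ and $\Phi(\omega(h))\le L_n$. These force $h\gtrsim L_n^{-1/\gamma}$ and, by (5), $h^{1+\gamma}\gtrsim\tau_{n,\sigma}$. Conversely, at a large constant multiple of the stated resolution, $\log N(h)\ge L_n/2\ge\Phi(\omega(h))$ for large $n$.

(c) No $h\le r_0$ is balanced. The lower bound in (a), with $\kappa=0$, uses only $\Gamma(h)\lesssim h$ and $\nu\ge1$, so it still applies. For $2r_0\le h\le1$ we have $\Gamma(h)\asymp h$ and $\nu(h)\asymp1$. The upper bound in (a) applies to such $h$. ∎

**Proof of Theorem 2.** (a) Consider the grid $\{\beta_0+i/L_n:i\ge0\}\cap[\beta_0,\beta_1]$. For each grid value $\beta'$, build the interval $I_{\beta'}$ of Algorithm 1 with smoothness $\beta'$, radius $2M$ and threshold $\lambda_0=8\cdot4^{\beta_1}$. Use $\bar n$ in place of $n$ in all tuning quantities, but average over all $n$ records. Intersect these intervals in increasing order of $\beta'$, stopping before the intersection becomes empty. Let $\tilde\theta$ be the midpoint of the result.

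Each $F\in\mathcal F_{x,s}$ has $|F|\le2$ and $\mathbb E_PF^2\le4v$, where $v=\mathbb E_P[1\{X=x\}e_s(V)]$. By Bernstein's exponential inequality,
$$|\mathbb P_nF-\mathbb E_PF|\le4\sqrt{v/\bar n}+3/\bar n$$
except with probability $2e^{-2L_n}$. Hoeffding's inequality gives $\sqrt{\bar n}\,|\hat p_x-p_x|\le1$ with the same exceptional probability. There are $O(L_n^3)$ such statistics, and every scale satisfies $s\le4$. Thus, outside an event of probability $O(n^{-1/2})$, we have $\Lambda(P)<\lambda_0$ at every grid value.

For $\beta'\le\beta$ we have $\mathcal H_\beta(M)\subset\mathcal H_{\beta'}(2M)$. So on the good event, every $I_{\beta'}$ with $\beta'\le\beta$ contains $\theta(P)$. Let $\beta_-$ be the largest such grid value. Then $\tilde\theta\in I_{\beta_-}$, and Theorem 3(b) gives $|\tilde\theta-\theta(P)|\le C\rho_{\bar n,\beta_-}$.

In each stratum, the resolutions at sample size $\bar n$ satisfy $b_{\beta_-}\le b_\beta$ and $b_\beta\ge n^{-1/(2\beta_0)}$. Since $\beta-\beta_-\le1/L_n$, it follows that $\rho_{\bar n,\beta_-}\le e^{1/(2\beta_0)}\rho_{\bar n,\beta}$. The exceptional event contributes $O(n^{-1/2})=O(\rho_{\bar n,\beta})$.

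(b) If $n\sigma^d\ge L_n^2$, then Corollary 1(a) gives $\rho_{\bar n,\beta}\asymp\rho_{n,\beta}$, and Theorem 1 applies.

Otherwise put $d'=2\beta'+\kappa+1$ and $a=\beta'/d'-\beta/d\in(0,1/2)$. For large $n$ we have $\sigma\le\bar n^{-1/d'}$, so $\rho_{\bar n,\beta'}\lesssim\bar n^{-a}\rho_{\bar n,\beta}$.

Construct $P_0$ and $P_u$ as in the proof of Theorem 1, using Theorem 4 at sample size $\bar n$ and taking $4u^2=a/2$. Their targets differ by $\Delta\gtrsim\rho_{\bar n,\beta}$. The likelihood ratio of $n$ records has second moment at most $(en)^{a/2}$ under $P_0$.

Let $\Omega$ be the event that the estimator differs from $1/2$ by more than $\Delta/2$. Since $P_0\in\mathcal P_{\beta'}(\mathbf G)$, Markov's inequality gives $P_0(\Omega)\lesssim\bar n^{-a}$. By Cauchy–Schwarz, $P_u(\Omega)^2\lesssim\bar n^{-a}n^{a/2}\to0$. The risk at $P_u$ is therefore at least $\Delta/4$ for large $n$. ∎

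**Proof of Proposition 2.** When the design is known, $\theta=\mathbb EY$, and Hoeffding's interval has length $O(n^{-1/2})$.

For the lower bound, put $h=c_1\sigma n^{-1/4}$ with $c_1\le1$. For $u\in[0,1]$, consider the design with mass $1/2$ at each of $\pm h$, and Bernoulli outcomes with mean $1/2+u\psi_{0,h}$. The target is $1/2+u\psi_0h^\beta$, but the observed law does not depend on $u$.

Its one-record $\chi^2$ divergence from the Bernoulli$(1/2)$ law with design $G$ is $\cosh(h^2/\sigma^2)-1\le c_1^4/n$. For small $c_1$, the total variation distance between the samples is at most $(1-\alpha)/2$. The argument of (12) then gives expected length at least $(1-\alpha)\psi_0h^\beta/2$. ∎

## References

[S] Manuscript on minimax risk and honest interval length for a causal mean under Gaussian treatment error and polynomially weak dose support. The copy consulted gives no title or authors.

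Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21.

Gaïffas, S. (2005a). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics* 14.

Gaïffas, S. (2005b). On pointwise adaptive curve estimation with a degenerate random design. arXiv:math/0503715.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* 6.

Huang, W. and Zhang, Z. (2023). Nonparametric estimation of the continuous treatment effect with measurement error. *Journal of the Royal Statistical Society, Series B* 85.

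Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association* 117.

Kato, K. and Sasaki, Y. (2019). Uniform confidence bands for nonparametric errors-in-variables regression. *Journal of Econometrics* 213.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constructive Approximation* 16.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics* 16.

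Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2022). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.
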